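# Risk Estimation with a Fixed Number of Inner Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression-based nested simulation with a fixed basis works best with one inner stage sample per scenario, but its bias does not vanish. We ask what each further inner stage sample is worth when the bias is required to vanish. For a known distribution of $Q$ risk factors, a loss function that is Hölder continuous of order $s\le 1$, and a smooth risk measure, we determine the minimax mean squared error (MSE), up to constants, for every fixed number $m$ of inner stage samples. The answer depends on the parity of $m$. With $k$ samples in total and $Q>2(m+1)s$, the rate for even $m$ is $k^{-(4m+2)s/(Q+2ms)}$. For odd $m$ it is $k^{-(4m+4)s/(Q+(2m+2)s)}$, except that for $m\ge3$ a slower rate takes over in high dimensions. For Lipschitz losses and Gaussian risk factors, the same exponents govern the probability of a large loss and the expected excess loss when the loss distribution is smooth near the threshold.

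## 1. Introduction

Measuring the risk of a derivatives portfolio requires its value in many future scenarios, and each value may itself have to be simulated. A budget of $k=mn$ samples must then be divided among $n$ outer stage scenarios, with $m$ inner stage samples in each. Standard nested simulation treats the scenarios separately. It takes $m$ of order $k^{1/3}$ and has MSE of order $k^{-2/3}$ (Gordy and Juneja, 2010).

Broadie, Du, and Moallemi (2011) pool the scenarios by regressing on a fixed set of basis functions. They find that $m=1$ is then optimal, and that the MSE falls like $k^{-1}$ until it meets a bias caused by the part of the loss outside the span of the basis. In their analysis, a second inner stage sample does nothing to reduce this bias.

A second sample does carry information about the bias, however. The product of two inner stage samples is unbiased for the squared loss, including the part that the basis misses. In this paper we keep the sampling scheme of Broadie et al., allow any estimator, and ask for the best convergence rate as a function of $m$. Our contributions are as follows.

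1. *We determine the minimax rate for every $m$.*

   The MSE is of exact order $k^{-\gamma_m}$, with no logarithmic factors, for the exponent in (2) below. It has different forms for even and odd $m$, and it has a second phase transition for odd $m\ge3$.

2. *We give a regression estimator that attains this rate.*

   It regresses products of inner stage samples on indicator functions at several resolutions, and it has no asymptotic bias.

3. *We prove the lower bound with a multiscale construction.*

   The classical construction, with independent bumps of a single width, suggests the exponent $(4m+4)s/(Q+(2m+2)s)$. Whenever this is less than one, we show that it is unattainable for every even $m$. In high dimensions it is unattainable for every $m\ge2$.

4. *We extend the exponent to threshold risk measures.*

   These are the probability of a large loss and the expected excess loss.

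### 1.1. Literature Review

Nonparametric regression is applied to nested simulation by Hong et al. (2017), Wang et al. (2024), and Liu et al. (2023). The last of these obtains the rate $k^{-1}$ with bounded $m$ for smooth risk measures when the loss has Sobolev smoothness above $Q/2$. Sun et al. (2011) show that a bounded $m$ is optimal for the variance of the loss, which has an unbiased estimator. Alfonsi et al. (2022) optimize $m$ for a fixed regression model when scenarios are costly.

Multilevel methods reach the rate $k^{-1}$ for smooth risk measures without spatial regularity, by giving some scenarios a growing number of inner stage samples (Giles, 2015). Nguyen (2027) studies the minimax cost of unequal allocations. Such designs lie outside the scheme considered here.

For $m=1$, our problem belongs to the theory of integral functionals. The exponent $8s/(Q+4s)$ is familiar there from Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2008), and we claim no novelty for it. Expansion around a pilot estimate, followed by unbiased estimation of products of projections, comes from this literature. Kerkyacharian and Picard (1996) and Tchetgen et al. (2008) treat cubic and higher terms. Priors with matching moments appear in Lepski et al. (1999).

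The closest recent work concerns the estimation of a constant noise variance. Dobriban et al. (2026) give a two-scale estimator, and Aronow and Lopatto (2026) show that the classical exponent fails when $s>1$ and the design density is unknown and rough. The failure found here has a different cause, since it occurs with a known, smooth design and $s\le1$. We know of no earlier determination of the exponents $\gamma_m<1$ for $m\ge2$.

## 2. Problem Formulation: Nested Simulation

A scenario $\omega\in\mathbb R^Q$ has distribution $\mu$. Given $\omega$, an inner stage sample $Y$ has mean $L(\omega)$, the portfolio loss. The risk measure is
$$\alpha\triangleq \mathbb E[f(L(\omega))].$$
We observe independent scenarios $\omega^{(1)},\dots,\omega^{(n)}$ and, in scenario $i$, conditionally independent samples $Y_{i1},\dots,Y_{im}$.

**Assumption A1.** *The distribution $\mu$ is known and has finite moments of all orders. On some cube, it has a density bounded above and away from zero.*

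Nondegenerate Gaussian risk factors satisfy this assumption. Broadie et al. (2011) likewise treat integrals of known functions against $\mu$ as free.

**Assumption A2.** *The inner stage samples lie in $[-1,1]$, and $|L(\omega)-L(\omega')|\le B|\omega-\omega'|^s$ for all $\omega,\omega'$. Here $B>0$ and $s\in(0,1]$ are given.*

The case $s=1$ allows the kinks that barriers produce. Let $\mathcal P$ be the set of conditional distributions of $Y$ that satisfy Assumption A2. The minimax MSE is
$$\mathcal R_m(k)\triangleq\inf_{\hat\alpha}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[(\hat\alpha-\alpha)^2\big],\qquad k=mn .$$
We hold $m$ fixed and let $n\to\infty$. The letter $C$ denotes constants that do not depend on $n$ or $P$.

For $m<j\le 2m+1$, define
$$e_j\triangleq2\lfloor m+1-j/2\rfloor,\qquad w_j\triangleq\max\{e_j,\ j/2\},$$
and set
$$\gamma_m\triangleq\min\left\{1,\ \min_{j\in\{m+1,\,m+2\}}\frac{2(j+w_j)s}{Q+2w_js}\right\}.\tag{1}$$
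Then $\gamma_m=1$ exactly when $Q\le2(m+1)s$. Otherwise,
$$
\gamma_m=\begin{cases}
\dfrac{8s}{Q+4s}, & m=1,\\[2ex]
\dfrac{(4m+2)s}{Q+2ms}, & m\text{ even},\\[2ex]
\min\left\{\dfrac{16s}{Q+8s},\ \dfrac{15s}{Q+5s}\right\}, & m=3,\\[2ex]
\min\left\{\dfrac{(4m+4)s}{Q+(2m+2)s},\ \dfrac{(4m+2)s}{Q+(2m-2)s}\right\}, & m\ge5\text{ odd}.
\end{cases}\tag{2}
$$
Throughout, we write $\beta\triangleq s/Q$, $x\triangleq1-\gamma_m$, and $R\triangleq\max\{\lceil1/\beta\rceil,\,2m+2\}$.

## 3. The Regression Algorithm

One scenario gives unbiased estimates of $L,L^2,\dots,L^m$. Higher powers must be assembled from nearby scenarios. If $y$ and $y'$ are the losses in two nearby scenarios, then $(y-y')^{m+1}$ is small, and all terms in its expansion are estimable except
$$y^{m+1}+(-1)^{m+1}(y')^{m+1}.$$
For odd $m$, this yields an accurate estimate of the $(m+1)$st moment. For even $m$, the two terms cancel on average, and a less accurate identity has to be used. The algorithm applies such identities to every power.

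**Ordering the scenarios.** We arrange the scenarios along a space-filling curve, a device also used by He and Owen (2016). Let $\mathcal H:[0,1]\to[0,1]^Q$ be the Hilbert curve, which is onto and Hölder continuous of order $1/Q$. Partition $[0,1)$ into intervals $J_z$, $z\in\mathbb Z^Q$, of lengths $p_z\triangleq\mu(z+[0,1)^Q)$. Let $G_z$ be the quantile function of $\min\mathcal H^{-1}(\omega-z)$ given $\omega\in z+[0,1)^Q$, with its domain rescaled to $J_z$. Put $X(u)\triangleq z+\mathcal H(G_z(u))$ for $u\in J_z$.

If $U$ is uniform, then $X(U)$ has distribution $\mu$. By drawing $U$ from its conditional distribution given $X(U)$, we may assume that $\omega^{(i)}=X(U_i)$ for observed, independent, uniform $U_i$. With $\ell\triangleq L\circ X$, we have $\alpha=\int_0^1f(\ell)$.

**Regressions.** Let $N$ be the largest power of two not exceeding $n/(R+4)$, and form $R+4$ disjoint groups of $N$ scenarios. For a power of two $d$, let $I_d(u)$ be the dyadic interval of length $1/d$ containing $u$. Let $\Pi_d$ be the projection onto the indicators of these $d$ intervals. For $0\le a\le m$, each group provides the unbiased estimate
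$$\widehat{\Pi_d(\ell^a)}(u)\triangleq\frac dN\sum_{i\in\text{group}}\mathbb I\{U_i\in I_d(u)\}\,Y_{i1}\cdots Y_{ia}.\tag{3}$$
This is regression with a known Gram matrix. Let $K_0$, $K$, and $K'$ be the smallest powers of two that are at least $N^{3/4}$, $N^{1+x}$, and $N^{1+x/2}$, respectively.

**Expansion.** Use the last group to compute (3) with $a=1$ and $d=K_0$. Truncate the result to $[-1,1]$, and call it $\tilde\ell$. Let $P_u$ be the Taylor polynomial of $f$ of degree $R$ at $\tilde\ell(u)$. Define $\bar\ell\triangleq\Pi_N\ell$ and the model error $M\triangleq\ell-\bar\ell$. Then
$$P_u(\ell(u))=\sum_{j=0}^Rq_j(u)M(u)^j,\qquad q_j(u)\triangleq P_u^{(j)}(\bar\ell(u))/j!.$$
Each $q_j$ is constant on the intervals $I_N$. It is a polynomial in $\bar\ell$ of degree at most $R-j$, with known bounded coefficients.

**Substitutes for the powers.** For $m<j\le2m$ and $d\ge N$, define
$$V_{j,d}\triangleq\sum_{i=j-m}^{\lfloor j/2\rfloor}\lambda_{j,i}\,\Pi_d(M^i)\,\Pi_d(M^{j-i}),$$
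where the $e_j/2$ weights solve the Vandermonde system
$$\sum_i\lambda_{j,i}(j-2i)^{2l}=j^{2l},\qquad 0\le l<e_j/2.\tag{4}$$
We replace $M^j$ by
$$V_j\triangleq\begin{cases}\Pi_N(M^j),&j\le m,\\ V_{j,K},&m<j\le2m,\\ \Pi_{K'}(M^m)^2\,\Pi_{K'}(M),&j=2m+1,\\0,&j>2m+1.\end{cases}$$

There is one exception, $(m,j)=(3,5)$. Consider the polynomial
$$T(y_1,y_2,y_3)\triangleq\tfrac12(y_1^5+y_2^5)-\tfrac52y_3(y_1^4+y_2^4)-\tfrac12\prod_{a=2,3}\big[(y_1-y_3)^a-(y_2-y_3)^a\big].\tag{5}$$
It has degree at most three in each variable. Indeed, the fourth and fifth powers of $y_1$ and $y_2$ cancel, and the two brackets have degrees one and two in $y_3$. Let $T_{K'}$ result from replacing each monomial $\prod_iy_i^{a_i}$ by $\prod_i\Pi_{K'}(M^{a_i})$. In the exceptional case we use
$$V_5\triangleq T_{K'}+5\sum_{0\le l<\log_2(K'/N)}\big(\Pi_{2^{-l}K'}M-\Pi_{2^{-l-1}K'}M\big)\,V_{4,\,2^{\lceil l/2\rceil}K'}.\tag{6}$$

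**The estimator.** For $d\ge N$,
$$\Pi_d(M^a)=\sum_{i\le a}\binom ai(-\bar\ell)^{a-i}\,\Pi_d(\ell^i).$$
Hence $\sum_j\int q_jV_j$ expands into integrals of a known function times at most $R+3$ factors of the form $\Pi_d(\ell^a)$ with $a\le m$. In each product, replace the $i$th factor by its estimate (3) from the $i$th group. The result is the estimator $\hat\alpha_{m,n}$. Given $\tilde\ell$, it is unbiased for $\sum_j\int q_jV_j$.

## 4. Analysis

Section 4.1 treats smooth risk measures, and Section 4.2 treats threshold risk measures. The proofs are in Appendix A.

### 4.1. Differentiable Case

**Assumption F1.** *The function $f$ is infinitely differentiable on $[-1,1]$.*

Write $\|f\|_{R+1}\triangleq\max_{i\le R+1}\sup_{[-1,1]}|f^{(i)}|$.

**Theorem 1.** *Under Assumptions F1, A1, and A2, for $n\ge R+4$,*
$$\mathbb E\big[(\hat\alpha_{m,n}-\alpha)^2\big]\le C\,\|f\|_{R+1}^2\,k^{-\gamma_m},$$
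*where $C$ does not depend on $f$.*

One might hope to do better by combining more scenarios. To rule this out, we construct two random loss functions whose $j$th moments differ, while all observable correlations nearly agree. The function $\Gamma$ below gives the difference between their $j$-point correlations.

Fix a smooth function $\chi\ge0$, not identically zero, supported in $(0,1)^Q$. Let $\mathcal G$ be the set of functions on $\mathbb R^Q$ that vanish outside $(0,1)^Q$ and satisfy $|g(u)-g(u')|\le|u-u'|^s$.

**Lemma 1.** *Let $j=m+1$, or let $j=m+2$ with $m\ge3$ odd. For every $\eta\in(0,1)$ there is a symmetric function $\Gamma:(\mathbb R^Q)^j\to\mathbb R$ with the following properties, where $C$ does not depend on $\eta$.*

*(i) $\Gamma(u,\dots,u)=1$ for all $u$.*

*(ii) Suppose that $a_1+\dots+a_p=j$ and $1\le a_i\le m$. Writing $u^{[a]}$ for $a$ copies of $u$,*
$$\int_{[0,1]^{Qp}}\Gamma\big(u_1^{[a_1]},\dots,u_p^{[a_p]}\big)^2\,du\le C\eta^Q.$$

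*(iii) There is a signed measure $\sigma$ on $\mathcal G$, of total variation at most $C\eta^{-w_js}$, such that*
$$\Gamma(u_1,\dots,u_j)\prod_{i=1}^j\chi(u_i)=\int\prod_{i=1}^jg(u_i)\,\sigma(dg).$$

A single bump of width $\eta$ around the diagonal would give total variation of order $\eta^{-js}$ in (iii). The reduction from $j$ to $w_j$ is what makes the next bound sharp.

**Theorem 2.** *Under Assumptions F1 and A1, if $f$ is not a polynomial of degree at most $m+1$ on $[-1,1]$, then*
$$\liminf_{k\to\infty}k^{\gamma_m}\,\mathcal R_m(k)>0.$$

Together, the two theorems give our main result.

**Corollary 1.** *Under the hypotheses of Theorem 2, $\mathcal R_m(k)\asymp k^{-\gamma_m}$.*

This has three consequences for the choice of $m$. First, one inner stage sample achieves the rate $k^{-1}$ only when $Q\le4s$. When $Q>8s$, every estimator with $m=1$ is slower in the worst case than standard nested simulation. Second, the rate $k^{-1}$ is attainable exactly when $m\ge Q/(2s)-1$. Third, the hardest moment need not be the first one that a single scenario cannot estimate. For odd $m\ge5$ and $Q>6(m+1)s$, and for $m=3$ and $Q>40s$, the rate is set by the moment of order $m+2$.

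### 4.2. Threshold Case

**Assumption F2.** *For some $c\in(-1,1)$, either $f(y)=\mathbb I\{y\ge c\}$ or $f(y)=(y-c)^+$.*

Here we place the smoothness on the distribution of the loss. Given $t_0>0$ and a sequence $D=(D_1,D_2,\dots)$, let $\mathcal P(t_0,D)\subset\mathcal P$ contain the models in which the distribution function of $L(\omega)$ is infinitely differentiable on $(c-t_0,c+t_0)$, with $i$th derivative bounded there by $D_i$. Let $\mathcal R_m(k;t_0,D)$ be the minimax MSE over this class.

**Theorem 3.** *Under Assumptions F2 and A1, for all $t_0$, $D$, and $\delta>0$,*
$$\mathcal R_m(k;t_0,D)=O(k^{-\gamma_m+\delta}).$$
*If $s=1$ and $\mu$ is standard Gaussian, then there exist $t_0$ and $D$ such that*
$$\liminf_{k\to\infty}k^{\gamma_m}\,\mathcal R_m(k;t_0,D)>0.$$

In particular, any fixed $m\ge Q/(2s)-1$ gives the rate $k^{-1+\delta}$ with no asymptotic bias.

## 5. Numerical Illustration

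Table 1 evaluates (1) for Lipschitz losses. These are values of the formula, not simulation results.

| $Q$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | Smallest $m$ with $\gamma_m=1$ |
|---|---|---|---|---|---|---|---|
| 10 | 0.571 | 0.714 | 0.889 | 1 | 1 | 1 | 4 |
| 20 | 0.333 | 0.417 | 0.571 | 0.643 | 0.750 | 0.813 | 9 |
| 100 | 0.077 | 0.096 | 0.143 | 0.167 | 0.204 | 0.232 | 49 |

Table 1: The exponent $\gamma_m$ for $s=1$. Standard nested simulation has exponent $2/3$.

The parity effect is visible at $Q=20$, where the third sample adds $0.155$ to the exponent and the second and fourth add $0.083$ and $0.071$. Broadie et al. (2011) observe much faster convergence with $m=1$ in dimensions 10 and 100. Their portfolios are sums of terms involving one or two assets, and their basis functions use this structure. Table 1 describes what is possible when only Lipschitz continuity is known.

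## 6. Conclusion

One inner stage sample per scenario is optimal for a fixed regression basis. When the bias must vanish over a Hölder class, further samples improve the convergence rate itself, by the amounts given in (2).

We have not determined the rates for $s>1$, and the lower bound for threshold risk measures is proved only for $s=1$ and Gaussian risk factors. The estimator requires knowledge of $s$, and its constants may be large. It is intended to establish the rate, and we have not tested it in practice.

## A. Proofs

### A.1. Differentiable Case: Upper Bound

Let $\operatorname{osc}_d(u)$ be the oscillation of $\ell$ on $I_d(u)$. Note that $\operatorname{osc}_d\le2$ and $|M|\le\operatorname{osc}_N$.

**Lemma 2.** *For $0<q<1/\beta$, we have $\int_0^1\operatorname{osc}_d^{\,q}\le C_q\,d^{-q\beta}$.*

**Proof.** Put $\theta=1-q\beta\in(0,1)$. At most $dp_z$ of the $d$ intervals lie inside $J_z$. On each of them, $\operatorname{osc}_d^{1/\beta}$ is at most a constant times the oscillation of $G_z$. Since $G_z$ is monotone with values in $[0,1]$, these quantities sum to at most $C$. By Hölder's inequality, the values of $\operatorname{osc}_d^{\,q}$ on these intervals sum to at most $C(dp_z)^\theta$.

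The intervals that lie inside no single $J_z$ cover a length of at most $\min\{p_z,2/d\}$ within each $J_z$. Their number is therefore at most $\sum_z\min\{dp_z,2\}\le2\sum_z(dp_z)^\theta$.

Since $\mu$ has all moments, $\sum_zp_z^\theta<\infty$. The sum over all $d$ intervals is thus at most $C_qd^\theta$, and dividing by $d$ gives the claim. ∎

**Lemma 3.** *For $m<j\le2m$ and $d\ge N$,*
$$|\Pi_d(M^j)-V_{j,d}|\le C\operatorname{osc}_d^{\,e_j}\operatorname{osc}_N^{\,j-e_j}.$$

**Proof.** Consider the homogeneous polynomial
$$S(y,y')=\tfrac12\big(y^j+y'^j\big)-\tfrac12\sum_i\lambda_{j,i}\big(y^iy'^{\,j-i}+y^{j-i}y'^{\,i}\big).$$
By (4),
$$S(e^t,e^{-t})=\cosh(jt)-\sum_i\lambda_{j,i}\cosh((j-2i)t)=O(t^{e_j})\quad\text{as }t\to0.$$
Hence $S$ is $(y-y')^{e_j}$ times a homogeneous polynomial of degree $j-e_j$. The difference $\Pi_d(M^j)-V_{j,d}$ is the average of $S(M(u),M(u'))$ over two independent uniform points of an interval $I_d$. On that interval, $|M(u)-M(u')|\le\operatorname{osc}_d$ and $|M|\le\operatorname{osc}_N$. ∎

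**Lemma 4.** *Let $d_1\ge\dots\ge d_p\ge N$, let $a_i\le m$, and let $\psi$ be a deterministic function with $|\psi|\le1$. If the factors are computed from different groups, then*
$$\operatorname{Var}\left(\int\psi\prod_{i=1}^p\widehat{\Pi_{d_i}(\ell^{a_i})}\right)\le\frac{2^p}N\prod_{i=2}^p\frac{d_i}N.$$

**Proof.** The statistic is the average of a kernel $\Psi$ over the $N^p$ ways of choosing one scenario from each group. Consider two choices that agree exactly in a nonempty set $S$ of groups. Such pairs form a fraction at most $N^{-|S|}$ of all pairs. Their covariance is the variance of the conditional mean of $\Psi$ given the shared observations.

Writing $U_i$ for the label chosen from group $i$, that conditional mean is bounded in absolute value by
$$\Psi_S\triangleq\int\prod_{i\in S}d_i\,\mathbb I\{U_i\in I_{d_i}(u)\}\,du.$$
We have $\mathbb E\Psi_S=1$ and $\Psi_S\le\prod_{i\in S,\,i\ne\min S}d_i$. Therefore
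$$N^{-|S|}\,\mathbb E\Psi_S^2\le\frac1N\prod_{i\ge2}\frac{d_i}N.$$
Summing over $S$ completes the proof. ∎

**Proof of Theorem 1.** The estimator is linear in $f$, so we may assume that $\|f\|_{R+1}=1$. Since $N\asymp k$, it suffices to bound three errors by $CN^{-\gamma_m/2}$ in root mean square.

*Taylor remainder.* Rosenthal's inequality gives, at each $u$,
$$\mathbb E|\tilde\ell-\Pi_{K_0}\ell|^8\le C(K_0/N)^4\le C/N.$$
Since $R+1\ge\max\{4,\,2/(3\beta)\}$,
$$\Big|\alpha-\sum_j\int q_jM^j\Big|\le C\int|\ell-\tilde\ell|^{R+1}\le C\int\operatorname{osc}_{K_0}^{\,2/(3\beta)}+C\int|\tilde\ell-\Pi_{K_0}\ell|^4.$$
By Lemma 2, the right side has mean square at most $C/N$. From now on we condition on $\tilde\ell$.

*Variance.* Outside the sum in (6), there are boundedly many products. In each, all resolutions equal $N$, except for at most two equal to $K$ or at most three equal to $K'$. Lemma 4 bounds each variance by
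$$C\max\{K/N^2,\ K'^2/N^3\}\le CN^{-\gamma_m}.$$
For the $l$th summand of (6), it gives $C2^{-l/2}K'^2/N^3$. The corresponding standard deviations are summable in $l$. The total standard deviation is thus at most $CN^{-\gamma_m/2}$.

*Bias.* Let $b_j\triangleq|\int q_j(M^j-V_j)|$. This is zero for $j\le m$.

If $\gamma_m=1$, then $K=K'=N$ and $m+1\ge1/(2\beta)$. For $j>m$, Lemma 2 then gives
$$b_j\le C\int\operatorname{osc}_N^{\,j}\le C\int\operatorname{osc}_N^{\,1/(2\beta)}\le CN^{-1/2}.$$

Now let $\gamma_m<1$, so that $2m+2<1/\beta$. By Lemma 2 and Hölder's inequality,
$$\int\prod_{i=1}^p\operatorname{osc}_{d_i}\le C\prod_{i=1}^pd_i^{-\beta},\qquad p\le2m+2.\tag{7}$$
Also, (1) implies
$$\beta(j+w_jx)\ge\gamma_m/2,\qquad j\in\{m+1,m+2\}.\tag{8}$$
We show that $b_j\le CN^{-\gamma_m/2}$ in three cases.

(a) Let $m<j\le2m$ and $(m,j)\ne(3,5)$. Lemma 3 and (7) give $b_j\le CN^{-\beta(j+e_jx)}$. If $j\le m+2$, then $e_j=w_j$ and (8) applies. Raising $j$ by two raises $j+e_jx$ by $2-2x\ge0$, which covers the remaining values of $j$.

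(b) Let $j\ge2m+1$. Expanding around $\Pi_{K'}M$, where the linear term averages to zero, gives
$$\Pi_{K'}(M^a)=(\Pi_{K'}M)^a+O\big(\operatorname{osc}_{K'}^2\operatorname{osc}_N^{\,a-2}\big),\qquad a\ge2.$$
Hence $b_{2m+1}\le CN^{-\beta(2m+1+x)}$ by (7). For $j\ge2m+2$, we have $b_j\le CN^{-\beta(2m+2)}$. Both bounds suffice by (8), because $m+1+w_{m+1}x\le2m+1+x$.

(c) Let $(m,j)=(3,5)$. Averaging (5) over three independent points of an interval $I_{K'}$ gives
$$\Pi_{K'}(M^5)=T_{K'}+5\,\Pi_{K'}(M)\,\Pi_{K'}(M^4)+O(\operatorname{osc}_{K'}^5).$$
Since $\Pi_NM=0$, the differences in (6) sum to $\Pi_{K'}M$. The $l$th difference is constant on the intervals $I_{K'}$ and is bounded by $\operatorname{osc}_{2^{-l-1}K'}$. Applying Lemma 3 with $e_4=4$, and then (7), we obtain
$$b_5\le CK'^{-5\beta}+C\sum_{l\ge0}(2^{-l}K')^{-\beta}(2^{l/2}K')^{-4\beta}\le CN^{-\beta(5+5x/2)}.$$
Since $w_5=5/2$, (8) applies. ∎

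### A.2. Differentiable Case: Lower Bound

**Proof of Lemma 1.** Write $e=e_j$ and $r=e/2$.

*Construction.* Split $j$ indices into blocks of sizes $a$ and $j-a$, and put $z=a(j-a)$. The number of sets of $l$ disjoint pairs in which every pair joins the two blocks is
$$l!\binom al\binom{j-a}l=\frac1{l!}\prod_{i=0}^{l-1}\big(z-i(j-i)\big).$$
For $l\ge1$, this is a polynomial in $z$ of degree $l$ that vanishes at zero. As $a$ ranges over $j-m\le a\le m$, the quantity $z$ takes $r$ distinct nonzero values. By interpolation, there are constants $c_1,\dots,c_r$ such that
$$1+\sum_{l=1}^rc_l\,l!\binom al\binom{j-a}l=0,\qquad j-m\le a\le m.\tag{9}$$

Let $\kappa:\mathbb R^Q\to[0,1]$ be smooth and even, with $\kappa(u)=1$ for $|u|\le1$ and $\kappa(u)=0$ for $|u|\ge2$. Define
$$A_h(u)\triangleq1+\sum_{l=1}^rc_l\sum_{|\mathcal M|=l}\ \prod_{\{i,i'\}\in\mathcal M}\Big(1-\kappa\Big(\frac{u_i-u_{i'}}h\Big)\Big),\qquad W_H(u)\triangleq\prod_{i<i'}\kappa\Big(\frac{u_i-u_{i'}}{4H}\Big),$$
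where $\mathcal M$ ranges over sets of disjoint pairs in $\{1,\dots,j\}$.

Let $h_t=2^t\eta$. We choose an integer $t^*\ge0$ and scales $H_t\in[h_t,1]$, for $0\le t\le t^*$, such that
$$H_{t^*}\le Ch_{t^*},\qquad\sum_{t\le t^*}(h_tH_t)^{Q/2}\le C\eta^{Q/2},\qquad\sum_{t\le t^*}h_t^{-es}H_t^{-(j-e)s}\le C\eta^{-w_js}.\tag{10}$$

- If $(m,j)\ne(3,5)$, then $w_j=e\ge\frac43(j-e)$. Take $H_t=2^{-5t/4}$, and let $t^*$ be the largest $t$ with $h_t\le H_t$. Then $H_{t^*}<2^{9/4}h_{t^*}$ and $h_tH_t=2^{-t/4}\eta$. The terms of the last sum decrease geometrically from $\eta^{-es}$, since $e>\frac54(j-e)$.
- If $(m,j)=(3,5)$, then $e=2$ and $w_j=5/2$. Let $t^*$ be the largest $t$ with $h_t\le\sqrt\eta$, and take $H_t=2^{5(t^*-t)/6}h_{t^*}$. Then $H_0\le h_{t^*}^2/\eta\le1$ and $h_tH_t\le2^{-(t^*-t)/6}\eta$. The terms of the last sum equal $2^{-s(t^*-t)/2}h_{t^*}^{-5s}$, and $h_{t^*}>\sqrt\eta/2$.

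Thus (10) holds in both cases. Set
$$\Gamma\triangleq\sum_{t<t^*}\big(A_{h_t}-A_{h_{t+1}}\big)W_{H_t}+A_{h_{t^*}}W_{H_{t^*}}.\tag{11}$$
This function is symmetric. On the diagonal, $A_h=W_H=1$, which proves (i).

*Property (ii).* Since $j>m$, we have $p\ge2$.

Suppose that $p=2$. By (9), $A_h=0$ when $|u_1-u_2|\ge2h$. Wherever a factor multiplying $W_{H_t}$ in (11) is nonzero, we therefore have $|u_1-u_2|<4h_t\le4H_t$, and so $W_{H_t}=1$. The sum telescopes to $\Gamma=A_\eta$. This is bounded and vanishes for $|u_1-u_2|\ge2\eta$, which gives (ii).

Suppose that $p\ge3$. The difference $A_{h_t}-A_{h_{t+1}}$ vanishes unless two of $u_1,\dots,u_p$ are within $4h_t$ of each other. The factor $W_{H_t}$ vanishes unless all of them are within $8H_t$ of each other. Hence the $t$th term of (11) is bounded and supported on a set of volume at most $C(h_tH_t)^Q$. The last term is supported on a set of volume at most $CH_{t^*}^{2Q}\le C(h_{t^*}H_{t^*})^Q$. The triangle inequality in $L^2$ and (10) give (ii).

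*Property (iii).* Let $h\in\{h_t,2h_t\}$. The function $A_hW_{H_t}$ is a fixed linear combination of products
$$W_{H_t}(u)\prod_{\{i,i'\}\in\mathcal M}\kappa\big((u_i-u_{i'})/h\big),\qquad|\mathcal M|\le r.$$
Apply Fourier inversion to every factor $\kappa$, and collect all the frequencies in a vector $\xi$. The product becomes
$$\int\varphi(\xi)\prod_{i=1}^j\exp\big(\sqrt{-1}\,\theta_i(\xi)\cdot u_i\big)\,d\xi,$$
where $\varphi$ is a Schwartz function that does not depend on the scales. For the at most $e$ indices covered by $\mathcal M$, we have $|\theta_i|\le C|\xi|/h_t$. For the other indices, $|\theta_i|\le C|\xi|/H_t$.

The real and imaginary parts of $\chi(u)\exp(\sqrt{-1}\,\theta\cdot u)$ belong to $C(1+|\theta|)^s\,\mathcal G$. Also, $h_t\le H_t\le1$. Taking real parts, we see that $A_hW_{H_t}\prod_i\chi(u_i)$ is a signed mixture of products $\prod_ig_i(u_i)$ with $g_i\in\mathcal G$, and the mixture has total variation at most $Ch_t^{-es}H_t^{-(j-e)s}$. By (10), $\Gamma\prod_i\chi(u_i)$ is such a mixture with total variation at most $C\eta^{-w_js}$.

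Since $\Gamma$ is symmetric, each product may be replaced by its symmetrization. By polarization, that symmetrization equals
$$\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\prod_{i=1}^jg_\epsilon(u_i),\qquad g_\epsilon\triangleq\frac1j\sum_{l=1}^j\epsilon_lg_l\in\mathcal G.$$
This proves (iii). ∎

**Proof of Theorem 2.** We take $Y\in\{-1,1\}$, so that $L$ determines the model.

If $\gamma_m=1$, choose $a\in(-1,1)$ with $f'(a)\ne0$. Le Cam's two-point bound for the constant losses $a$ and $a+n^{-1/2}$ gives the result.

Now let $\gamma_m<1$. By (2), the minimum in (1) is attained at some $j$ covered by Lemma 1, and then
$$\beta(j+w_jx)=\gamma_m/2.$$
Choose $a\in(-1,1)$ with $f^{(j)}(a)\ne0$, and apply Lemma 1 with $\eta^Q=n^{-x}$.

*Priors.* Let $\nu$ be a finitely supported signed measure on $[-1,1]$ with $\int t^i\,\nu(dt)=\mathbb I\{i=j\}$ for $0\le i\le R$. Such a measure solves a Vandermonde system. Let $\rho$ be the image of $\epsilon_0\eta^{w_js}\,\nu\otimes\sigma$ under $(t,g)\mapsto tg$. For a small constant $\epsilon_0>0$, this measure has total variation $\|\rho\|\le1$, and its total mass is zero.

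Let $\pi_\pm$ be the probability measures on $\mathcal G$ obtained from $|\rho|\pm\rho$ by adding mass $1-\|\rho\|$ at the zero function. For $0\le p\le R$,
$$\int\prod_{i=1}^pg(u_i)\,(\pi_+-\pi_-)(dg)=\begin{cases}2\epsilon_0\eta^{w_js}\,\Gamma(u)\prod_i\chi(u_i),&p=j,\\0,&p\ne j.\end{cases}\tag{12}$$

Divide the cube in Assumption A1 into cells $z+[0,h)^Q$ with $h\asymp n^{-1/Q}$. The number of cells is of order $n$, and each has probability of order $1/n$. Draw functions $g_z$ independently from $\pi_\pm$, and set
$$L(\omega)=a+\varepsilon\sum_zg_z\big((\omega-z)/h\big),\qquad\varepsilon\triangleq Bh^s/2.$$
The summands have disjoint supports and $|g_z|\le1$, so Assumption A2 holds for large $n$. Define
$$\Delta\triangleq\epsilon_0\,\varepsilon^j\eta^{w_js}\asymp\epsilon_0\,n^{-\gamma_m/2},$$
and note that $\varepsilon^{R+1}=o(1/n)$.

*Separation.* By Taylor's theorem, (12), and Lemma 1(i), the prior means of $\alpha$ differ by
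$$\frac{2\Delta f^{(j)}(a)}{j!}\sum_z\int\chi\big((\omega-z)/h\big)^j\,\mu(d\omega)+O(\varepsilon^{R+1}).$$
This has exact order $\Delta$. Under each prior, $\alpha$ is a constant plus independent cell contributions of size $O(1/n)$. Its variance is therefore $O(1/n)=o(\Delta^2)$.

*Distance between the mixtures.* Condition on the scenarios, whose distribution is the same under both priors. The observations in different cells are then independent. Consider a cell containing $n_0$ scenarios, at rescaled positions $u_1,\dots,u_{n_0}$. Relative to the model $L\equiv a$, its likelihood is
$$\Lambda_\pm=\int\prod_{i\le n_0}\prod_{l\le m}\big(1+\varepsilon g(u_i)Z_{il}\big)\,\pi_\pm(dg),\qquad Z_{il}\triangleq\frac{Y_{il}-a}{1-a^2}.$$
For large $n$, we have $\Lambda_\pm\ge2^{-mn_0}$.

Expand the product over subsets $S$ of the index pairs $(i,l)$. Under the reference model, the products $\prod_SZ_{il}$ are orthogonal. By (12), only the sets with $|S|=j$ or $|S|>R$ contribute to $\Lambda_+-\Lambda_-$. The squared Hellinger distance for the cell is therefore at most
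$$2^{mn_0}\,\mathbb E_a(\Lambda_+-\Lambda_-)^2\le C^{n_0}\Big(\Delta^2\sum_{|S|=j}\Gamma\big((u_i)_{(i,l)\in S}\big)^2+\varepsilon^{2R+2}\Big).\tag{13}$$

Now average over the scenarios. A set $S$ of size $j$ involves $p\le j$ distinct scenarios, each at most $m$ times. For a given $p$, there are at most $Cn^p$ such sets in the whole sample. The $p$ scenarios fall in the cell, at given rescaled positions, with density at most $Cn^{-p}$. The other scenarios contribute a factor of at most $(1+C/n)^n$ to the mean of $C^{n_0}$. By Lemma 1(ii), the mean of (13) is at most $C(\Delta^2\eta^Q+n^{-2})$.

Squared Hellinger distance is subadditive over independent components. For the full data, it is thus at most
$$Cn\Delta^2\eta^Q+o(1)\le C\epsilon_0^2\,n^{1-\gamma_m-x}+o(1)=C\epsilon_0^2+o(1),$$
where $C$ does not depend on $\epsilon_0$. Fix $\epsilon_0$ so that the total variation distance is at most $1/2$ for large $n$.

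Suppose that $\mathcal R_m(k)=o(\Delta^2)$ along a subsequence. Comparing a nearly minimax estimator with the midpoint of the two prior means gives a test between the mixtures. By Chebyshev's inequality, both of its error probabilities tend to zero. This contradicts the total variation bound. ∎

### A.3. Threshold Case

**Proof of Theorem 3.** *Upper bound.* Let $\vartheta$ be a smooth function that equals one near $c$ and is supported in $(c-t_0/2,c+t_0/2)$. Let $\psi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p-1$. For $t<t_0/2$, put $\psi_t=t^{-1}\psi(\cdot/t)$ and
$$f_t\triangleq(1-\vartheta)f+(\vartheta f)*\psi_t.$$
Then $f_t$ is smooth, and $\|f_t\|_{R+1}=O(t^{-R-1})$ as $t\to0$. Moving the convolution onto the density of $L(\omega)$ and applying Taylor's theorem gives $|\mathbb Ef_t(L(\omega))-\alpha|\le Ct^p$.

By Theorem 1, the estimator built from $f_t$ has MSE at most $C(t^{-2R-2}k^{-\gamma_m}+t^{2p})$. Take $t=k^{-\delta/(2R+2)}$ and $p\ge(R+1)/\delta$.

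*Lower bound.* We adapt the proof of Theorem 2. Write $\omega=(\omega_1,\omega')$. For a small constant $b>0$, let
$$L_0(\omega)=c+b\max\{-2,\min\{2,\omega_1-z_0\}\}.$$
For $|y-c|<2b$, the distribution function $F_0(y)$ of $L_0(\omega)$ is the standard normal distribution function at $z_0+(y-c)/b$. Take $t_0=b/8$, and let $D_i$ bound $|F_0^{(i)}|$ on $|y-c|<2b$. If $\gamma_m=1$, the two losses $L_0$ and $L_0+n^{-1/2}$ give the result. Otherwise, take $j$, $\eta$, and $\pi_\pm$ as before, and choose $z_0$ so that $F_0^{(j)}(c)$ and $F_0^{(j-1)}(c)$ are both nonzero.

*Step 1: shifted columns.* Divide $\{\omega'\in[0,1]^{Q-1}\}$ into cubes of side $h\asymp n^{-1/Q}$. Over each cube, stack a column of cells in the $\omega_1$ direction, shifted by an independent offset that is uniform on $[0,h)$. Keep the cells contained in $\{|\omega_1-z_0|\le3/2\}$.

Let $\zeta(\omega)$ be the sum of independent rescaled draws from $\pi_\pm$ on these cells. Set $L=L_0+\varepsilon\zeta$ with $\varepsilon=bh/4$, and define $\Delta$ as before. The perturbation $\varepsilon\zeta$ has Lipschitz constant at most $b/2$. Given the offsets, the Hellinger bound holds as before, with $L_0(\omega^{(i)})$ in place of $a$ in $Z_{il}$.

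*Step 2: separation.* Because of the offsets, the prior distribution of $\zeta(\omega_1,\omega')$ does not depend on $\omega_1$ when $|\omega_1-z_0|\le1$. Outside this range, $f$ is affine within distance $\varepsilon$ of $L_0(\omega)$, and $\zeta$ has the same mean under both priors.

Put $\zeta_0=\zeta(z_0,\omega')$ with $\omega'$ Gaussian, and let $\Theta(t)=\mathbb Ef(L_0(\omega)+t)$. Since $\omega_1$ and $\omega'$ are independent, the prior means of $\alpha$ differ by
$$\mathbb E_+\Theta(\varepsilon\zeta_0)-\mathbb E_-\Theta(\varepsilon\zeta_0).$$
The function $\Theta$ is smooth near zero. For the indicator, $|\Theta^{(j)}(0)|=|F_0^{(j)}(c)|$, and for the excess loss, $|\Theta^{(j)}(0)|=|F_0^{(j-1)}(c)|$. By (12), the difference has exact order $\Delta$.

The $h^{1-Q}$ columns are independent, and the contribution of each to $\alpha$ has range $O(h^{Q-1}\varepsilon)=O(h^Q)$. Hence the prior variance of $\alpha$ is $O(h^{Q+1})=o(1/n)$.

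*Step 3: smoothing the loss distribution.* Let $F_L$ be the distribution function of the realized loss. For $|y-c|\le b/2$, its prior mean is
$$\bar F_\pm(y)=\mathbb E_\pm F_0(y-\varepsilon\zeta_0),$$
which satisfies the derivative bounds $D$. The slope of $L$ in $\omega_1$ lies in $[b/2,3b/2]$ when $|\omega_1-z_0|<2$. Hence $F_L$ and $\bar F_\pm$ have slopes in $[1/(C_0b),\,C_0/b]$ on $|y-c|\le b/2$, where $C_0\ge1$ depends only on $z_0$.

The contribution of each column to $F_L(y)$ has range $O(h^Q)$. By Hoeffding's inequality, a deviation larger than $n^{-1/2}h^{1/4}$ at a given $y$ has probability at most $2\exp(-h^{-1/2}/C)$. A union bound over a grid of $n$ points shows that, with prior probability tending to one,
$$\sup_{|y-c|\le b/2}|F_L(y)-\bar F_\pm(y)|\le2n^{-1/2}h^{1/4}.\tag{14}$$

Let $\vartheta_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $|y-c|\le b/4$ and supported in $|y-c|\le b/3$. On the event (14), define
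$$G(y)\triangleq y+\vartheta_0(y)\big(\bar F_\pm^{-1}(F_L(y))-y\big).$$
Then $\sup_y|G(y)-y|=o(n^{-1/2})$, and for large $n$ the slope of $G$ lies in $[C_0^{-2}/2,\,2C_0^2]$. If $b$ is small enough, $G\circ L$ is therefore $B$-Lipschitz and bounded away from $\pm1$. Its distribution function is $F_L\circ G^{-1}$, which equals $\bar F_\pm$ on $|y-c|<b/8$. Thus $G\circ L$ defines a model in $\mathcal P(t_0,D)$.

Replace $L$ by $G\circ L$ on the event (14), and by $L_0$ otherwise. On that event, the replacement changes $\alpha$ by $o(n^{-1/2})$. It changes the distribution of the data by at most $Ck\sup_y|G(y)-y|^2=o(1)$ in squared Hellinger distance. The new priors are supported in $\mathcal P(t_0,D)$, and $\alpha$ remains within $o(\Delta)$ of the two original prior means, in probability. The total variation distance between the new mixtures is at most $1/2+o(1)$. The testing argument that ends the proof of Theorem 2 now gives the result. ∎
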